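\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\half}{\tfrac12}
\newtheorem{theo}{Theorem}[section]
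\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{assump}[theo]{Assumption}
\setlist[enumerate]{label=(\alph*)}

\begin{document}
\title{The Cost of Not Observing the Fast and Slow Factors Separately in Multiscale Portfolio Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a market with a fast factor on the timescale $\eps$ and a slow factor on the timescale $1/\delta$, Fouque, Hu and Sircar proved that a zeroth-order strategy is optimal up to $O(\eps+\delta)$. For a general utility, that strategy needs the two factors separately. We compute the utility lost by an investor who sees only prices, when prices reveal only the sum of the factors. We assume constant factor volatilities, smooth and possibly nonlinear factor drifts, strong mean reversion of the fast factor, a smooth bounded Sharpe ratio, and a smooth relative risk aversion bounded away from zero and infinity. With a fixed Gaussian prior on the slow factor, and $\eps\ge\delta^n$ for some $n$, the loss is $K_0\,\eps\log(1/\eps)+K_1\sqrt{\eps\delta}$ up to smaller terms. The constants are explicit, and they vanish for power and logarithmic utilities. For every other utility in our class they are positive, provided the averaged squared Sharpe ratio is not constant and the initial wealth avoids a discrete set. In that case, if $\delta=O(\eps)$, no strategy based on prices has accuracy $O(\eps+\delta)$. A running average attains $O(\eps\log(1/\eps)+\delta)$.
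\end{abstract}

\section{Introduction}

Merton \cite{Me} solved the continuous-time investment problem for an asset with constant expected return and volatility. When these coefficients are driven by stochastic factors and the utility is general, the Hamilton--Jacobi--Bellman (HJB) equation is fully nonlinear, and one turns to approximations. Fouque, Sircar and Zariphopoulou \cite{FSZ} considered
\[
\frac{\ud S_t}{S_t}=\mu(Y_t,Z_t)\ud t+\sigma(Y_t,Z_t)\ud W_t,
\]
where $Y$ moves on a short timescale $\eps$ and $Z$ on a long timescale $1/\delta$. Their formal expansion leads to the strategy
\begin{equation}\label{eq:pi0}
\pi^{(0)}_t=\frac{\lambda(Y_t,Z_t)}{\sigma(Y_t,Z_t)}\,R\big(X_t,(T-t)\,\ell(Z_t)\big).
\end{equation}
Here $X$ is the wealth, $\lambda=\mu/\sigma$ is the Sharpe ratio, $\ell(z)$ is the average of $\lambda^2(\cdot,z)$ over the fast factor, and $R$ is the risk tolerance of the Merton problem. Fouque and Hu \cite{FH} justified this strategy within a restricted class. Fouque, Hu and Sircar \cite{FHS} then used sub- and super-solutions to prove that it is within $O(\eps+\delta)$ of the optimum.

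To use \eqref{eq:pi0}, one must know $Z_t$. Suppose that $\mu$ and $\sigma$ depend on the sum $Y+Z$, as in the common specification $\sigma=e^{y+z}$. The price path then reveals the current volatility and Sharpe ratio exactly, but it does not reveal how much of them will persist. We ask what this costs, and whether the accuracy of \cite{FHS} can be achieved from prices alone. The question comes from the two features that \cite{FHS} treats together. With a single factor there is nothing to separate, and with power utility $R$ does not depend on its second argument.

Under the assumptions of Section~\ref{sec:assump}, for a fixed Gaussian prior on $Z_0$ and $\eps\ge\delta^n$, we show that the gap between the full-information value and the best value attainable from prices is, to leading order,
\[
K_0\,\eps\log(1/\eps)+K_1\sqrt{\eps\delta}.
\]
The first term pays for locating the slow factor and the second for tracking it. Both constants are weighted averages of $R_{xx}^2$, so the cost comes from the curvature of the risk tolerance. When $K_0>0$ and $\delta=O(\eps)$, it is of larger order than the error bound of \cite{FHS}. The constant $K_1$ depends on the correlation between the two factors, which appears neither in $\pi^{(0)}$ nor in the first-order expansion of the value.

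The closest earlier work on partial information is by Fouque, Papanicolaou and Sircar \cite{FPS15,FPS17}. They treat general utilities when the drift is a hidden Gaussian process with fast or slow components, by applying perturbation methods to the problem driven by the Kalman filter. Brendle \cite{Br} and Guasoni \cite{Gu} compute values of information in linear Gaussian models, and Eccles and Lee \cite{EL} solve such a model with two latent timescales for logarithmic, power and exponential utilities. In these papers the Sharpe ratio itself is hidden. Here it is observed, and information matters only for forecasting. Moreover, the factors may have nonlinear drifts, so neither the filter nor the HJB equation has an explicit solution.

Several ideas are borrowed. The use of sub- and super-solutions comes from \cite{FHS}. Linearizing a filter with small observation noise is classical; see Picard \cite{Pi}. A logarithmic cost of learning and a square-root cost of tracking are familiar in statistics \cite{CB,BMP}. Our contribution is to prove matching upper and lower bounds, with exact constants, for this nonlinear control problem.

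Section~\ref{sec:model} gives the model, the results, the assumptions and some preliminary estimates. Section~\ref{sec:proof} contains the proofs, and Section~\ref{sec:concl} concludes.

\section{Merton Problem with Unobserved Multiscale Factors}\label{sec:model}

The interest rate is zero, the horizon is $T$, and
\begin{align*}
\ud S_t&=\mu(Y_t,Z_t)S_t\ud t+\sigma(Y_t,Z_t)S_t\ud W_t,\\
\ud Y_t&=\frac1\eps b(Y_t)\ud t+\frac{a}{\sqrt\eps}\ud W^Y_t,\qquad
\ud Z_t=\delta c(Z_t)\ud t+\sqrt\delta\,g\ud W^Z_t .
\end{align*}
The pairs of Brownian motions $(W,W^Y)$, $(W,W^Z)$ and $(W^Y,W^Z)$ have constant correlations $\rho_1$, $\rho_2$ and $\rho_{12}$. We write $\av{\cdot}$ for the average under the invariant law $\Phi$ of $Y$, and set $\lambda_t=\lambda(Y_t,Z_t)$ and $\Theta=Y+Z$.

The values $S_0$ and $\Theta_0$ are fixed and known. The variable $Z_0$ is independent of the Brownian motions and has law $N(z_0,p)$, and $Y_0=\Theta_0-Z_0$. The variance $p$ lies in $(0,\bar p]$ for a fixed $\bar p$, and may depend on $(\eps,\delta)$. Let $\GG=(\cG_t)$ be the augmented filtration of $Z_0$ and the Brownian motions, and let $\FF=(\cF_t)$ be that of $S$.

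We describe a strategy by the volatility of wealth $\ph=\sigma\pi/X$, where $\pi$ is the amount invested. Thus a strategy is a progressive process with $\int_0^T\ph_t^2\ud t<\infty$ a.s., and
\[
\ud X_t=X_t\ph_t(\lambda_t\ud t+\ud W_t),\qquad X_0=x_0>0.
\]
Put $J(\ph)=\EE[U(X_T)]$, with $J=-\infty$ if the negative part is not integrable. Let $V^\GG$ and $V^\FF$ be the suprema of $J$ over all $\GG$-strategies and all $\FF$-strategies. We study the value of information
\[
\Delta=V^\GG-V^\FF\ \ge0 .
\]

To state the result, set $\psi=-b'$, $\nu=\sqrt{\eps\delta}$, and
\[
\alpha=a\sqrt{1-\rho_1^2},\qquad \gamma=g\sqrt{1-\rho_2^2},\qquad
\rho=\frac{\rho_{12}-\rho_1\rho_2}{\sqrt{(1-\rho_1^2)(1-\rho_2^2)}} .
\]
We have $|\rho|<1$ when the correlation matrix is positive definite. Let $P$ solve the averaged Riccati equation
\begin{equation}\label{eq:ric}
\dot P_t=\delta\gamma^2-\frac1{\eps\alpha^2}\av{(\psi P_t+\rho\alpha\gamma\nu)^2},\qquad P_0=p .
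\end{equation}
Its right side equals $-\frac j\eps(P_t-k_+\nu)(P_t+k_-\nu)$, where
\[
j=\frac{\av{\psi^2}}{\alpha^2},\qquad
k_\pm=\frac{\alpha\gamma}{\av{\psi^2}}\Big(\sqrt{\rho^2\av{\psi}^2+(1-\rho^2)\av{\psi^2}}\mp\rho\av{\psi}\Big)>0 .
\]
The utility enters through a continuous function $\Gamma_p(t)\ge0$, given in \eqref{eq:Gamma}, which is computed from the constant-coefficient Merton problem.

\begin{theo}\label{thm:main}
Under Assumptions~\ref{as:U}--\ref{as:add}, for every integer $N\ge1$,
\[
\Delta=\int_0^T\Gamma_p(t)P_t\ud t+o\Big(\int_0^TP_t\ud t\Big)+O\big((\eps+\delta)^N\big)
\]
as $(\eps,\delta)\to0$, uniformly in $p\in(0,\bar p]$. If $U$ has constant relative risk aversion, then $\Gamma_p\equiv0$ and $\Delta=O\big((\eps+\delta)\int_0^TP_t\ud t+(\eps+\delta)^N\big)$.
\end{theo}

\begin{cor}\label{cor}
Let Assumptions~\ref{as:U}--\ref{as:add} hold, fix $n\ge1$, and put
\[
K_0(p)=\Gamma_p(0)/j,\qquad K_1(p)=k_+\int_0^T\Gamma_p(t)\ud t .
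\]
\begin{enumerate}
\item If $p>0$ is fixed and $\eps\ge\delta^n$, then
\[
\Delta=\big(K_0(p)+o(1)\big)\,\eps\log(1/\eps)+\big(K_1(p)+o(1)\big)\sqrt{\eps\delta}.
\]
\item If $p$ is the stationary value $k_+\nu$ of \eqref{eq:ric} and $\delta^n\le\eps\le\delta^{1/n}$, then $\Delta=(K_1(0)+o(1))\sqrt{\eps\delta}$.
\item Suppose that neither the relative risk aversion nor $\ell$ is constant, and let $p>0$. Then $K_1(p)>0$ for every $x_0$, and $K_0(p)>0$ for $x_0$ outside a discrete subset of $(0,\infty)$. If $\ell'(z_0)\neq0$, then also $K_1(0)>0$.
\end{enumerate}
In particular, if $p$ is fixed, $K_0(p)>0$ and $\delta=O(\eps)$, then $\Delta/(\eps+\delta)\to\infty$.
\end{cor}

For example, the Ornstein--Uhlenbeck drift $b(y)=-y$ gives $1/j=a^2(1-\rho_1^2)$ and
\[
k_+=ag\Big(\sqrt{(1-\rho_1^2)(1-\rho_2^2)}+\rho_1\rho_2-\rho_{12}\Big).
\]

The next result shows that the order $\eps\log(1/\eps)$ is attained, when $\delta=O(\eps)$, by a rule that uses no knowledge of the factor dynamics.

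\begin{prop}\label{prop:avg}
Let Assumptions~\ref{as:U} and \ref{as:M} hold. The strategy \eqref{eq:pi0} is within $O(\eps+\delta)$ of $V^\GG$. If $\ell(Z_t)$ is replaced in \eqref{eq:pi0} by $\hat\ell_t=t^{-1}\int_0^t\lambda_s^2\ud s$, the resulting strategy is within $O(\eps\log(1/\eps)+\delta)$ of $V^\GG$. Under Assumption~\ref{as:add}, the latter is an $\FF$-strategy.
\end{prop}

The first assertion is the estimate of \cite{FHS}. We include it because our hypotheses differ from theirs.

\subsection{Methodology}

The proof has three parts. First, we construct sub- and super-solutions of the full-information HJB equation whose gap is smaller than any prescribed power of $\eps+\delta$. A gap of order $\eps+\delta$ would hide the term $\sqrt{\eps\delta}$. We keep the quadratic term in the verification argument, and so express the loss of a strategy as a weighted squared distance to a feedback rule.

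Second, we show that the conditional variance of $Z_t$ given prices is asymptotic to $P_t$ when $t\gg\eps$. To do so, we compare the model in relative entropy with a conditionally Gaussian one, and then average the random Riccati equation of the latter.

Third, we minimize the squared distance conditionally on $\cF_t$. The weight depends on wealth, and hence on the strategy. We therefore also show that all nearly optimal wealth processes have the same limit.

\subsection{The zeroth-order problem}

We recall the standard solution of the Merton problem; see \cite{FSZ,KZ}. For a constant Sharpe ratio $\lambda$, the value is $M(x,\tau)$ with $\tau=\lambda^2(T-t)$, and $R=-M_x/M_{xx}$. With $\mathsf N$ a standard normal variable, define
\[
H_0(\xi)=(U')^{-1}(e^{-\xi}),\qquad H(\xi,\tau)=\EE\big[H_0(\xi-\tau/2+\sqrt\tau\,\mathsf N)\big].
\]
Then
\begin{equation}\label{eq:merton}
M_x(H,\tau)=e^{-\xi},\qquad R(H,\tau)=H_\xi,\qquad R_\tau=\half R^2R_{xx}.
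\end{equation}
Let $\ell(z)=\av{\lambda^2(\cdot,z)}$ and $\tau(t,z)=(T-t)\ell(z)$, and put
\[
r(t,x,z)=\frac{R(x,\tau(t,z))}{x},\qquad \cW_0(t,x,z)=-x^2M_{xx}(x,\tau(t,z)).
\]
The strategy \eqref{eq:pi0} is $\ph=\lambda r$. The Merton wealth with the slow factor frozen at $Z_0$ solves
\[
\ud\bar X_t=\bar X_t\,r(t,\bar X_t,Z_0)\big(\ell(Z_0)\ud t+\sqrt{\ell(Z_0)}\ud W_t\big),\qquad \bar X_0=x_0 .
\]
With $\xi_0$ defined by $H(\xi_0,\tau(0,Z_0))=x_0$, it is
\begin{equation}\label{eq:Xbar}
\bar X_t=H\big(\xi_0+\half\ell(Z_0)t+\sqrt{\ell(Z_0)}\,W_t,\ \tau(t,Z_0)\big).
\end{equation}
For $Z_0\sim N(z_0,p)$ with $p\ge0$, we define
\begin{align}
\Gamma_p(t)&=\half\,\EE\big[\ell(Z_0)\,(\cW_0r_z^2)(t,\bar X_t,Z_0)\big]\notag\\
&=\frac{(T-t)^2}8\,\EE\Big[\ell(Z_0)\ell'(Z_0)^2\,\big(M_xR^3R_{xx}^2\big)\big(\bar X_t,\tau(t,Z_0)\big)\Big].\label{eq:Gamma}
\end{align}
The two expressions agree by \eqref{eq:merton}.

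\subsection{Assumptions and preliminary estimates}\label{sec:assump}

\begin{assump}\label{as:U}
The utility $U$ is smooth on $(0,\infty)$ and $U'>0>U''$. As a function of $\log x$, the relative risk aversion $-xU''/U'$ is bounded away from zero and is bounded together with each of its derivatives.
\end{assump}

This covers every finite mixture $U'(x)=\sum_ia_ix^{-\gamma_i}$ with $a_i,\gamma_i>0$.

\begin{assump}\label{as:M}
The coefficients $a$ and $g$ are positive constants, and the correlation matrix of $(W,W^Y,W^Z)$ is positive definite. The drifts $b$ and $c$ are smooth, with bounded derivatives of every order at least one, and $\psi=-b'\ge\kappa>0$. The volatility $\sigma$ is positive and continuous, and $\lambda\in C_b^\infty(\RR^2)$.
\end{assump}

\begin{assump}\label{as:add}
The functions $\mu$ and $\sigma$ depend only on $y+z$, and $\sigma$ is strictly monotone in this variable.
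\end{assump}

Under Assumption~\ref{as:add}, the quadratic variation of $\log S$ determines $\Theta$, and then $S$ determines $W$. Hence $\FF$ is the filtration of $(\Theta,W)$. A lower bound on $\Delta$ needs some structure of this kind. Otherwise the quadratic variation of the volatility is a second observable function of $(Y_t,Z_t)$, and may reveal both factors. Compared with \cite{FHS}, we ask more of $U$ and of the factor dynamics, but we do not need bounded solutions of Poisson equations.

From now on $(\eps,\delta)$ is small and $\eta=\sqrt\eps+\sqrt\delta$. The letters $C$ and $c_0\le1$ denote positive constants that do not depend on $(\eps,\delta,p)$, time or the state. We write $f\asymp\tilde f$ if $c_0\tilde f\le f\le C\tilde f$. The norm of $L^n(\PP)$ is $\|\cdot\|_n$, and $\varpi=1+|y|+|z|$.

Since $(\log H_0)'$ is the reciprocal of the relative risk aversion at $H_0$, Assumption~\ref{as:U} gives $H_0'\asymp H_0$ and $|H_0^{(i)}|\le C_iH_0$. For bounded $\tau$, it follows that $H\asymp H_\xi\asymp H_0$ and that every derivative of $H$ is $O(H_0)$. Hence $R/x$ is bounded together with its derivatives in $(\log x,\tau)$. By \eqref{eq:Xbar} and dominated convergence, $\Gamma_p(t)$ is continuous on $[0,\bar p]\times[0,T]$. Also, $|U(x)|$ and $xU'(x)$ are bounded by a power of $x+1/x$.

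\begin{lem}\label{lem:avg}
Start $(Y,Z)$ from $(y,z)$ at time $t$. Let $t\le s\le T$, $i,n\ge1$, $f\in C_b^2(\RR^2)$ and $\bar f(z)=\av{f(\cdot,z)}$. With constants depending on $i$, $n$ and $f$:
\begin{enumerate}
\item Pathwise, $|\partial_y^iY_s|\le Ce^{-\kappa(s-t)/\eps}$, $|\partial_z^iZ_s|\le C$ and $\partial_zZ_s=1+O(\delta)$. Moreover $\|Y_s\|_n\le C\varpi$ and $\|Z_s-z\|_n\le C\sqrt\delta\,\varpi$.
\item $|\EE f(Y_s,z)-\bar f(z)|\le C\varpi e^{-\kappa(s-t)/\eps}$.
\item $\big\|\int_t^s(f(Y_v,Z_v)-\bar f(z))\ud v\big\|_n\le C\varpi\big(\eps+\sqrt{\eps(s-t)}+\sqrt\delta\,(s-t)\big)$.
\end{enumerate}
\end{lem}

\begin{proof}
The noise is additive, so $\partial_yY_s=\exp(-\eps^{-1}\int_t^s\psi(Y_v)\ud v)$. Each higher derivative solves the same linear equation, with a source bounded by $C/\eps$ times products of at least two lower derivatives. Induction gives the first bound, and $Z$ is treated in the same way. The moment bounds follow from It\^o's formula, Gronwall's lemma and $yb(y)\le C|y|-\kappa y^2$.

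For (b), couple $Y$ with a stationary solution driven by the same noise. For (c), let $Y^1$ be the fast process with $\eps=1$, and put $\theta(y)=\int_0^\infty(\bar f(z)-\EE_yf(Y^1_v,z))\ud v$. By (a), $\theta'$ and $\theta''$ are bounded. Since $b\theta'+\half a^2\theta''=f(\cdot,z)-\bar f(z)$,
\[
\int_t^s(f(Y_v,z)-\bar f(z))\ud v=\eps\big(\theta(Y_s)-\theta(y)\big)-\sqrt\eps\int_t^sa\theta'(Y_v)\ud W_v^Y .
\]
The Burkholder--Davis--Gundy inequality and the bound on $Z_v-z$ finish the proof.
\end{proof}

We measure filtering errors against a reference Riccati equation. Define
\[
\dot q=\delta-q^2/\eps,\quad q_0=p,\qquad \omega=q/\eps+\delta/q,\qquad \Omega_t=\int_0^t\omega_s\ud s .
\]
Along a sequence $(\eps,\delta,p)$ with $(\eps,\delta)\to0$, we call a sequence of times $t\in[0,T]$ \emph{late} if $t/\eps\to\infty$.

\begin{lem}\label{lem:q}
\begin{enumerate}
\item We have $q\le C$, $q+\nu\le2\eps\omega$, $q_t\le\eps\omega_t\le2(\nu+\eps/t)$ and $q_t\ge p/(1+pt/\eps)$. Also $\int_0^Tq_t^2\ud t\le\eps(p+\delta T)$, and
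\begin{equation}\label{eq:forget}
e^{-(\Omega_t-\Omega_s)}\le q_t/q_s\qquad(s\le t).
\end{equation}
\item If $f_0\asymp p$ and $c_0\delta-Cf^2/\eps\le\dot f\le C\delta-c_0f^2/\eps$, then $f\asymp q$. In particular $P\asymp q$. Hence $\int_0^TP_t\ud t\to0$, and $P_t\to0$ along late sequences.
\item If uniformly bounded functions $f(t)=f^{\eps,\delta,p}(t)$ tend to zero along every late sequence, then $\int_0^TfP\ud t=o(\int_0^TP\ud t)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The function $q$ moves monotonically from $p$ towards $\nu$. Both $q$ and $\nu^2/q$ solve the reference equation, so both are at most $\nu\coth(\nu t/\eps)\le\nu+\eps/t$. Their sum is $\eps\omega$, and it is at least $2\nu$. The other bounds follow from $\dot q\ge-q^2/\eps$, from integrating the equation, and from $|\dot q|\le\omega q$.

(b) For a large constant $L$, the functions $Lq$ and $q/L$ are upper and lower barriers. Equation \eqref{eq:ric} implies the required inequalities by Young's inequality, since $\psi\asymp1$ and $|\rho|<1$.

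(c) Fix $L$ and consider the ratio $\int_0^{L\eps}q\big/\int_0^Tq$. If $p\le\nu$, then $q$ is nondecreasing and the ratio is at most $L\eps/T$. If $p>\nu$, it is at most
\[
\frac{Lp}{\log(1+pT/\eps)}\le\frac{L\bar p}{\log(1+\bar pT/\eps)} .
\]
So the ratio tends to zero, even if $L\to\infty$ slowly enough. For such $L$, the hypothesis gives $\sup_{t\ge L\eps}|f(t)|\to0$.
\end{proof}

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Sub- and super-solutions}

Call a strategy \emph{floored} if its wealth is bounded below by a positive constant. If $X$ is a wealth process and $0<\iota<1$, then $(1-\iota)X+\iota x_0$ is a floored wealth process for the same filtration. By concavity of $U$, both $V^\GG$ and $V^\FF$ are therefore suprema over floored strategies.

\begin{prop}\label{prop:loss}
Let Assumptions~\ref{as:U} and \ref{as:M} hold, and fix $N\ge1$. For small $(\eps,\delta)$ there are continuous functions $\ph^\pm$ and $\cW^\pm$ of $(t,x,y,z)$ with the following properties, uniformly in $(\eps,\delta)$.
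\begin{enumerate}
\item The functions $\ph^\pm$ are bounded together with their derivatives in $(\log x,y,z)$. We have $\cW^\pm\asymp xU'(x)$, and $\log\cW^\pm$ is Lipschitz in $(y,z)$.
\item The difference $\ph^\pm-\lambda r$, its first derivatives in $y$ and $z$, and $\cW^\pm/\cW_0-1$ are all $O(\eta\varpi)$.
\item For a $\GG$-strategy $\ph$, let $\cE^\pm(\ph)=\half\EE\int_0^T\cW^\pm\,(\ph_t-\ph^\pm)^2\ud t$, where the functions are evaluated at $(t,X_t,Y_t,Z_t)$. Then
\begin{align}
V^\GG-J(\ph)&\ge\cE^+(\ph)-C\eta^{2N}&&\text{if $\ph$ is floored},\label{eq:lower}\\
V^\GG-J(\ph)&\le\cE^-(\ph)+C\eta^{2N}&&\text{if $\ph$ is bounded}.\label{eq:upper}
\end{align}
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Step 1: the dual equation.} Let $\cL$ be the generator of $(Y,Z)$, and set
\begin{gather*}
\cD=\partial_{\xi\xi}+\partial_\xi,\qquad \cA=\partial_t+\cL+\half\lambda^2\cD,\qquad
\nabla=\frac{a\rho_1}{\sqrt\eps}\partial_y+\sqrt\delta\,g\rho_2\partial_z,\\
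\cC(f)=\frac{\alpha^2}\eps f_y^2+2\rho\alpha\gamma\sqrt{\frac\delta\eps}\,f_yf_z+\delta\gamma^2f_z^2,\qquad
\cN(u)=\lambda\nabla u_\xi-\frac{\cC(u_\xi)}{2\cD u}.
\end{gather*}
We construct an approximate solution of $\cA u+\cN(u)=0$ with terminal value $u_T(\xi)=\sup_x(U(x)-xe^{-\xi})$. The function $w=u_T'=e^{-\xi}H_0$ satisfies $|w^{(i)}|\le C_iw$ and $\cD u_T\asymp w$.

Let $\cS$ be the class of families $f(t,\xi,y,z)$, indexed by small $(\eps,\delta)$, such that $f$ and each of its derivatives in $(\xi,y,z)$ is continuous and $O(w(\xi))$, uniformly in $(\eps,\delta)$. Let $\cS'=\{f\in\cS:f_y\in\eps\cS\}$. Put $\cT_\tau f(\xi)=\EE f(\xi+\tau/2+\sqrt\tau\,\mathsf N)$, so that $\partial_\tau\cT_\tau=\half\cT_\tau\cD$. With $(Y,Z)$ started from $(y,z)$ at time $t$, define
\[
A_{t,s}=\int_t^s\lambda_v^2\ud v,\qquad
\cK f(t,\xi,y,z)=\EE\int_t^T(\cT_{A_{t,s}}f)(s,\xi,Y_s,Z_s)\ud s .
\]

We claim that $\cK$ maps $\cS$ into $\cS'$. For $f\in\cS$ and bounded $\tau$, all derivatives of $\cT_\tau f$ in $(\tau,\xi,y,z)$ are $O(w)$. By Lemma~\ref{lem:avg}(a), the derivatives of $A_{t,s}$ in $(y,z)$ are bounded, and those involving $y$ are $O(\eps)$. The chain rule gives $\cK f\in\cS$. In a derivative involving $y$, every term contains a $y$-derivative of $A_{t,s}$ or of $Y_s$, so it is $O(\eps w)$ after integration in $s$. This proves the claim. By the Feynman--Kac formula, $\cK f$ is $C^1$ in time and $\cA\cK f=-f$.

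Define
\[
u^0=\EE[\cT_{A_{t,T}}u_T]=u_T+\cK(\half\lambda^2\cD u_T),\qquad u^{k+1}=u^0+\cK\cN(u^k).
\]
Then $\cA u^0=0$, $u^0_\xi\in\cS'$ and $u^0_\xi\asymp\cD u^0\asymp w$. For $f\in\cS'$, both $\eps^{-1/2}f_y$ and $\sqrt\delta f_z$ belong to $\eta\cS$. Hence, if $u,\tilde u\in u^0+\eta\cS'$ and $u-\tilde u\in\eta^k\cS'$, then for small $\eta$
\[
u_\xi\asymp\cD u\asymp w,\qquad \cN(u)\in\eta\cS,\qquad \cN(u)-\cN(\tilde u)\in\eta^{k+1}\cS .
\]
By induction, $u^k-u^{k-1}\in\eta^k\cS'$. So $u=u^{2N}$ has terminal value $u_T$, and
\begin{equation}\label{eq:res}
\cA u+\cN(u)=\cN(u^{2N})-\cN(u^{2N-1})=O(\eta^{2N+1}w).
\end{equation}

\emph{Step 2: return to the wealth variable.} Let $h=e^\xi u_\xi$. Then $h_\xi=e^\xi\cD u$, and $h\asymp h_\xi\asymp H_0$. The equation $h=x$ therefore has a unique solution $\xi(t,x,y,z)$. Its derivatives in $(\log x,y,z)$ are bounded, and so is $\xi+\log U'(x)$. This point attains the minimum in
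\[
V(t,x,y,z)=\min_\xi\big(u+xe^{-\xi}\big).
\]
We have $V(T,\cdot)=U$. Since $|u-u_T|\le Cw$, we also have $|V-U|\le CxU'(x)$. Differentiation gives, for $i,k\in\{y,z\}$,
\[
V_t=u_t,\quad V_i=u_i,\quad V_x=e^{-\xi},\quad V_{xx}=-\frac{e^{-\xi}}{h_\xi},\quad
V_{xi}=\frac{e^{-\xi}h_i}{h_\xi},\quad V_{ik}=u_{ik}-\frac{u_{\xi i}u_{\xi k}}{\cD u}.
\]
The controlled operator is $Q^\ph=\partial_t+\cL+x\ph(\lambda+\nabla)\partial_x+\half x^2\ph^2\partial_{xx}$. Completing the square, we find
\[
Q^\ph V=\cA u+\cN(u)-\half\cW(\ph-\ph^*)^2,\qquad
\cW=\frac{e^{-\xi}h^2}{h_\xi},\qquad \ph^*=\frac{\lambda h_\xi+\nabla h}{h}.
\]
Obtain $V^\pm,\cW^\pm,\ph^\pm$ from $V,\cW,\ph^*$ by replacing $x$ with $xe^{\pm\eta^{2N}(T-t)}$. Property (a) follows from the bounds above. The substitution adds $\mp\eta^{2N}xV_x$, evaluated at the new point, to the time derivative. Since $xV_x=u_\xi\asymp w$, this term dominates \eqref{eq:res}, and
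\begin{equation}\label{eq:subsuper}
Q^\ph V^+\le-\half\cW^+(\ph-\ph^+)^2,\qquad Q^\ph V^-\ge-\half\cW^-(\ph-\ph^-)^2 .
\end{equation}

\emph{Step 3: verification.} Let $v^\pm=\EE V^\pm(0,x_0,Y_0,Z_0)$, so that $v^+-v^-=O(\eta^{2N})$. Apply It\^o's formula and \eqref{eq:subsuper}, with localization. Along a floored strategy, $V^+$ is bounded below, and Fatou's lemma gives $J+\cE^+\le v^+$. Along a bounded strategy, $\sup_t(X_t+1/X_t)$ has all moments, and dominated convergence gives $J+\cE^-\ge v^-$. The first inequality implies $V^\GG\le v^+$. The second, applied to the feedback $\ph^-$, implies $V^\GG\ge v^-$. This proves (c).

\emph{Step 4: leading terms.} We have $h-\EE H(\xi,A_{t,T})\in\eta e^\xi\cS$. Apply Lemma~\ref{lem:avg} to $\lambda^2$ and to $\partial_z\lambda^2$. This gives
\[
\|A_{t,T}-\tau(t,z)\|_1+\|\partial_zA_{t,T}-\tau_z(t,z)\|_1+\|\partial_yA_{t,T}\|_1\le C\eta\varpi .
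\]
Let $\phi=\log h$ and $\bar\phi=\log H(\xi,\tau(t,z))$. Then $\phi-\bar\phi$, its first derivatives in $y$ and $z$, and all $\xi$-derivatives of these functions are $O(\eta\varpi)$. Since $\bar\phi_\xi\asymp1$, the solutions $\xi$ of $\phi=\log x$ and $\bar\phi=\log x$ differ by $O(\eta\varpi)$.

Now $\ph^*=\lambda\phi_\xi+\nabla h/h$, and the last term is $O(\eta)$ together with its derivatives. At fixed $x$, the derivative of $\phi_\xi$ in $i\in\{y,z\}$ is $\phi_{\xi i}-\phi_{\xi\xi}\phi_i/\phi_\xi$. Also $\log\cW=\phi-\xi-\log\phi_\xi$. All these expressions are Lipschitz in $\xi$. By \eqref{eq:merton}, their counterparts for $\bar\phi$ are $r$, the derivatives of $r$, and $\log\cW_0$. Since $\cW\asymp\cW_0$, this proves (b) for $\ph^*$ and $\cW$. The change of $x$ in Step 2 contributes a further $O(\eta^{2N})$.
\end{proof}

\subsection{The conditional variance of the slow factor}

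Let $m$ be the $\FF$-optional projection of $Z$, and let $\Pi_t=\EE[(Z_t-m_t)^2\mid\cF_t]$.

\begin{prop}\label{prop:filter}
Under Assumptions~\ref{as:M} and \ref{as:add}, $\|Z_t-m_t\|_n\le C_n\sqrt{P_t}$ for all $t$ and $n$. Along every late sequence, $\Pi_t/P_t\to1$ in $L^1$.
\end{prop}

\begin{proof}
Write $aW^Y=a\rho_1W+\alpha B^Y$ and $gW^Z=g\rho_2W+\gamma B^Z$. The Brownian motions $B^Y$ and $B^Z$ are independent of $W$ and have correlation $\rho$. Write $\alpha B^Y+\nu\gamma B^Z=\alpha_\nu B$, with $B$ a standard Brownian motion, and let $\rho_\nu$ be the correlation of $B$ and $B^Z$. Then $\alpha_\nu=\alpha+O(\nu)$ and $\rho_\nu=\rho+O(\nu)$. Put
\[
I=\eps(\Theta-\Theta_0)-\sqrt\eps\,(a\rho_1+\nu g\rho_2)W,\qquad \beta(\vartheta,z)=b(\vartheta-z)+\nu^2c(z).
\]
The filtration $\FF$ is generated by $(W,I)$, and
\begin{equation}\label{eq:sys}
\ud I=\beta(\Theta,Z)\ud t+\sqrt\eps\,\alpha_\nu\ud B,\qquad
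\ud Z=\delta c(Z)\ud t+\sqrt\delta\,(g\rho_2\ud W+\gamma\ud B^Z).
\end{equation}
For small $\nu$ we have $\kappa/2\le\beta_z\le C$ and $|\beta_{zz}|\le C$.

\emph{Step 1: a preliminary estimator.} Define the $\FF$-adapted process
\[
\ud\tilde Z=\delta c(\tilde Z)\ud t+\sqrt\delta\,g\rho_2\ud W+\frac{2q}{\kappa\eps}\big(\ud I-\beta(\Theta,\tilde Z)\ud t\big),\qquad\tilde Z_0=z_0 .
\]
Let $\tilde e=Z-\tilde Z$ and $\chi=\tilde e/\sqrt q$. By the mean value theorem, $\chi$ has drift $-k_t\chi$, where
\[
k_t\ge\frac q\eps+\frac{\dot q}{2q}-C\delta=\frac\omega2-C\delta\ge\frac\omega4 .
\]
Here we used $\delta\le\nu\omega/2$. The quadratic variation of $\chi$ grows at a rate at most $C\omega$. Thus
\[
\frac{\ud}{\ud t}\EE\chi^{2n}\le\omega\Big(-\frac n2\,\EE\chi^{2n}+C_n\EE\chi^{2n-2}\Big).
\]
Since $\chi_0$ is standard normal, induction gives $\|\tilde e_t\|_n\le C_n\sqrt{q_t}$. The first assertion follows, because $\|Z_t-m_t\|_n\le2\|\tilde e_t\|_n$ and $q\asymp P$.

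\emph{Step 2: a conditionally Gaussian model.} Linearization is accurate only when the prior variance is small, so we split the prior. Fix $p_*\in(0,1)$ and let $p^\circ=\min(p,p_*)$. On an enlarged space, write $Z_0$ as the sum of independent variables $\zeta\sim N(z_0,p-p^\circ)$ and $Z_0-\zeta\sim N(0,p^\circ)$, independent of the Brownian motions. Let $q^\circ,Z^\circ,e^\circ$ be $q,\tilde Z,\tilde e$ with $(z_0,p)$ replaced by $(\zeta,p^\circ)$. Then $q^\circ\le q$, and Step 1 gives $\|e^\circ_t\|_n\le C_n\sqrt{q^\circ_t}$.

With the common slope $\tilde\psi_t=\beta_z(\Theta_t,\tilde Z_t)$, define the affine functions
\[
\tilde\beta_t(z)=\beta(\Theta_t,\tilde Z_t)+\tilde\psi_t\,(z-\tilde Z_t),\qquad
\beta^\circ_t(z)=\beta(\Theta_t,Z^\circ_t)+\tilde\psi_t\,(z-Z^\circ_t).
\]
Taylor's formula gives
\begin{equation}\label{eq:lin}
|\beta(\Theta,Z)-\tilde\beta(Z)|\le C\tilde e^2,\qquad
|\beta(\Theta,Z)-\beta^\circ(Z)|\le C|e^\circ|(|\tilde e|+|e^\circ|).
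\end{equation}
Identify $\PP$ with the law of $(\zeta,W,I,Z)$. Let $\QQ$ be the law obtained by replacing the two drifts in \eqref{eq:sys} by $\beta_t^\circ(Z)$ and $0$. Under $\QQ$, the processes $\Theta,\tilde Z,Z^\circ$ remain the same functionals of $(\zeta,W,I)$. When these processes are included in the state, both systems have locally Lipschitz coefficients of linear growth. By Girsanov's theorem, \eqref{eq:lin}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:q}(a), $\PP\ll\QQ$ and
\begin{equation}\label{eq:ent}
\EE\log\frac{\ud\PP}{\ud\QQ}\le C\int_0^T\Big(\delta+\frac{q_tq^\circ_t}\eps\Big)\ud t\le C\sqrt{p_*+\delta}.
\end{equation}
This constant does not depend on $p_*$. The constants in the rest of Step 2 and in Steps 3 and 4 may.

We use the conditionally Gaussian filter \cite[Theorems 12.6 and 12.7]{LS}. It applies to systems with a Gaussian prior, constant noise coefficients and nondegenerate observation noise, whose drifts are affine in the signal, with bounded slopes and intercepts having moments of all orders, all adapted to the observations. For such systems the conditional law is Gaussian and is given by the Kalman--Bucy equations. Thus, under $\QQ$ and given $\zeta$ and $\cF_t$, the law of $Z_t$ is $N(\hat Z_t^\circ,\hat P_t)$, where
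\begin{gather*}
\ud\hat Z^\circ=\sqrt\delta\,g\rho_2\ud W+K\big(\ud I-\beta^\circ(\hat Z^\circ)\ud t\big),\qquad \hat Z_0^\circ=\zeta,\\
K=\frac{\tilde\psi\hat P+\rho_\nu\alpha_\nu\gamma\nu}{\eps\alpha_\nu^2},\qquad
\frac{\ud\hat P}{\ud t}=\delta\gamma^2-\eps\alpha_\nu^2K^2,\qquad\hat P_0=p^\circ .
\end{gather*}
The processes $\hat P$ and $K$ do not involve $\zeta$, so they are $\FF$-adapted. By Lemma~\ref{lem:q}, $\hat P\asymp q$ and $|K|\le C\omega$ pathwise. From now on we work under $\PP$, and $t$ is a late sequence.

\emph{Step 3: the filter forgets $\zeta$.} Define $\hat Z$ as $\hat Z^\circ$, with $(\beta^\circ,\zeta)$ replaced by $(\tilde\beta,z_0)$. It is $\FF$-adapted. The difference $\beta^\circ_s-\tilde\beta_s$ is constant in $z$, so it can be estimated at $z=Z_s$ by \eqref{eq:lin}. Hence $D=\hat Z^\circ-\hat Z$ satisfies
\[
\dot D=-K\tilde\psi D+O\big(\omega(\tilde e^2+(e^\circ)^2)\big).
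\]
Moreover,
\[
\frac{\ud\hat P}{\ud t}+2K\tilde\psi\hat P=\delta\gamma^2(1-\rho_\nu^2)+\frac{\tilde\psi^2\hat P^2}{\eps\alpha_\nu^2}\ge2c_0\omega\hat P .
\]
So the linear equation for $D/\hat P^{1/2}$ is damped at a rate at least $c_0\omega$. Note that $D_0=0$ unless $p>p_*$. Therefore
\[
\EE\frac{|D_t|}{\hat P_t^{1/2}}\le C\mathbf 1_{p>p_*}e^{-c_0\Omega_t}+C\int_0^te^{-c_0(\Omega_t-\Omega_s)}\omega_s\sqrt{q_s}\ud s\le Cq_t^{c_0/2}\to0 .
\]
The last inequality uses \eqref{eq:forget}, which gives $e^{-\Omega_t}\le q_t/p$ and $\sqrt{q_s}\le Cq_t^{c_0/2}e^{c_0(\Omega_t-\Omega_s)/2}$.

\emph{Step 4: averaging the Riccati equation.} The process $f=\log(\hat P/P)$ is bounded, and $f_0=0$ unless $p>p_*$. Subtracting the equations for $\log\hat P$ and $\log P$ gives
\begin{gather*}
\dot f=\frac{\delta\gamma^2(1-\rho^2)}P(e^{-f}-1)-\frac{jP}\eps(e^f-1)-F+O(\nu\omega),\\
F=\frac{2\rho\gamma\nu}{\eps\alpha}\big(\tilde\psi-\av\psi\big)+\frac{Pe^f}{\eps\alpha^2}\big(\tilde\psi^2-\av{\psi^2}\big).
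\end{gather*}
Hence $|F|\le C(q+\nu)/\eps$, $|\dot f|\le C\omega$, and
\begin{equation}\label{eq:f}
\frac{\ud}{\ud s}\EE f_s^2\le-c_0\omega_s\EE f_s^2+2|\EE[f_sF_s]|+C\nu\omega_s .
\end{equation}

Fix $L\ge2$ and let $s\ge L^2\eps$. Lemma~\ref{lem:q}(a) and Step 1 give
\[
|f_s-f_{s-L\eps}|\le C(L\nu+1/L),\qquad \EE|\tilde\psi_s-\psi(Y_s)|\le C(\sqrt\nu+1/L).
\]
In $\EE[f_sF_s]$, replace each $f_s$ by $f_{s-L\eps}$ and $\tilde\psi_s$ by $\psi(Y_s)$. Then condition on $\cG_{s-L\eps}$ and apply Lemma~\ref{lem:avg}(b) to $\psi$ and $\psi^2$. We obtain
\[
|\EE[f_sF_s]|\le C\omega_s\big(L\nu+\sqrt\nu+1/L+e^{-\kappa L}\big).
\]
For the earlier times, \eqref{eq:forget} gives
\[
\int_0^{L^2\eps}e^{-c_0(\Omega_t-\Omega_s)}\,\frac{q_s+\nu}\eps\ud s\le CL^2(q_t^{c_0}+\nu)\to0,\qquad f_0^2\,e^{-c_0\Omega_t}\to0 .
\]
Integrating \eqref{eq:f} yields $\limsup\EE f_t^2\le C/L$. As $L$ is arbitrary, $\hat P_t/P_t\to1$ in probability.

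\emph{Step 5: conclusion.} Under $\QQ$, the variable $G^\circ=(Z_t-\hat Z^\circ_t)/\hat P_t^{1/2}$ is standard normal and independent of $\cF_t$. Test this against $\cF_t$-measurable variables of modulus at most one. Pinsker's inequality and \eqref{eq:ent} give, for real $k$,
\[
\EE\big|\EE[e^{ikG^\circ}\mid\cF_t]-e^{-k^2/2}\big|\le C(p_*+\delta)^{1/4},
\]
with $C$ independent of $p_*$. Let $G=(Z_t-m_t)/\sqrt{P_t}$. By Steps 1, 3 and 4,
\[
G^\circ-G-(m_t-\hat Z_t)/\hat P_t^{1/2}\to0\quad\text{in probability}.
\]
The third term is $\cF_t$-measurable, so it does not affect the modulus of the conditional characteristic function. Thus
\[
\limsup\EE\Big|\,\big|\EE[e^{ikG}\mid\cF_t]\big|-e^{-k^2/2}\Big|\le Cp_*^{1/4}.
\]
The left side does not depend on $p_*$, so it is zero. Since $G$ is conditionally centered,
\[
\big|\EE[e^{ikG}\mid\cF_t]\big|=1-\frac{k^2\Pi_t}{2P_t}+O\big(|k|^3\,\EE[|G|^3\mid\cF_t]\big).
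\]
As $\EE|G|^3\le C$, we get $\limsup\EE|\Pi_t/P_t-1|\le C|k|$ for $0<|k|\le1$. Let $k\to0$.
\end{proof}

\subsection{Matching upper and lower bounds}

It suffices to prove Theorem~\ref{thm:main} along sequences with $(\eps,\delta)\to0$ and $p\to p_\infty\in[0,\bar p]$. In the limits below, $Z_0$ has law $N(z_0,p_\infty)$.

\begin{lem}\label{lem:wealth}
Suppose that a sequence of strategies satisfies $\cE^+(\ph)\to0$ or $\cE^-(\ph)\to0$. Along a late sequence $t\to t_\infty$, the triple $(X_t,Y_t,Z_t)$ converges in law to $(\bar X_{t_\infty},Y_\infty,Z_0)$, where $Y_\infty$ has law $\Phi$ and is independent of $(\bar X,Z_0)$.
\end{lem}

\begin{proof}
Fix $L>|\log x_0|$. Let $X^L$ be the wealth that follows $\ph$ until $|\log X|$ reaches $L$, and the feedback $\lambda_sr(s,\cdot,Z_0)$ afterwards. Before this exit time, $\cW^\pm$ is bounded below by a positive constant. By Proposition~\ref{prop:loss}(b) and Lemma~\ref{lem:avg}(a), the strategy of $X^L$ therefore differs from $\lambda_sr(s,X_s^L,Z_0)$ by a term that tends to zero in $L^2(\mathrm ds\otimes\mathrm d\PP)$. With $\Lambda=\int_0^\cdot\lambda_s\ud W_s$, it follows that
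\[
\log X^L=\log x_0+\int_0^\cdot(r-\half r^2)(s,X_s^L,Z_0)\ud A_{0,s}+\int_0^\cdot r(s,X_s^L,Z_0)\ud\Lambda_s+o(1),
\]
where the remainder tends to zero uniformly in probability.

By Lemma~\ref{lem:avg}(c) and the Lipschitz continuity of $A_{0,\cdot}$, we have $A_{0,s}-\ell(Z_0)s\to0$ uniformly in probability. The martingale $\Lambda$ is a Brownian motion independent of $Z_0$, run at the clock $A_{0,\cdot}$. So $(Z_0,A_{0,s},\Lambda_s)_s$ converges in law to $(Z_0,\ell(Z_0)s,\sqrt{\ell(Z_0)}W_s)_s$.

We now apply \cite[Theorem 5.4]{KP} in the following form. Solutions of an equation with bounded Lipschitz coefficients converge in law, jointly with the data, if the additive terms and the continuous driving semimartingales converge jointly in law, and the drivers have uniformly bounded brackets and drift variations. Hence $(Z_0,\log X^L)$ converges in law to $(Z_0,\log\bar X)$. In particular,
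\[
\limsup\PP(X\ne X^L)\le\PP\big(\sup_s|\log\bar X_s|\ge L\big).
\]
Letting $L\to\infty$ gives the same convergence for $(Z_0,\log X)$.

Finally, let $t'=t-\sqrt{\eps t}$. Both $X_t-X_{t'}$ and $Z_t-Z_0$ tend to zero in probability. Since $(t-t')/\eps\to\infty$, Lemma~\ref{lem:avg}(b) shows that the conditional law of $Y_t$ given $\cG_{t'}$ tends to $\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ph$ be an $\FF$-strategy. Its wealth $X$ is $\FF$-adapted. We evaluate $\ph^\pm$ and $\cW^\pm$ at $(t,X_t,Y_t,Z_t)$, and use a hat for evaluation at the $\cF_t$-measurable point $(t,X_t,\Theta_t-m_t,m_t)$. Let $\varsigma^\pm$ be the value of $(\partial_z-\partial_y)\ph^\pm$ at that point. Put $d=Z_t-m_t$ and $\Xi=\EE[|d|^3+d^4\mid\cF_t]$. By Proposition~\ref{prop:loss}(a),
\[
\ph^\pm-\hat\ph^\pm=\varsigma^\pm d+O(d^2),\qquad \cW^\pm=\hat\cW^\pm(1+O(|d|)),\qquad\cW^\pm\asymp\hat\cW^\pm .
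\]
Since $d$ is conditionally centered,
\begin{align}
\EE[\cW^\pm(\ph^\pm-\hat\ph^\pm)^2\mid\cF_t]&=\hat\cW^\pm\big((\varsigma^\pm)^2\Pi_t+O(\Xi)\big),\label{eq:plug}\\
\EE[\cW^\pm(\ph^\pm-\hat\ph^\pm)\mid\cF_t]&=O(\hat\cW^\pm\Pi_t).\notag
\end{align}
Minimize the conditional quadratic loss over the $\cF_t$-measurable value $\ph_t$, and use $\Pi_t^2\le\Xi$. For every $\FF$-strategy, this gives
\begin{equation}\label{eq:any}
\EE[\cW^+(\ph_t-\ph^+)^2\mid\cF_t]\ge\hat\cW^+\big((\varsigma^+)^2\Pi_t-C\Xi\big)^+ .
\end{equation}

Assumption~\ref{as:add} gives $(\partial_z-\partial_y)(\lambda r)=\lambda r_z$. Suppose that Lemma~\ref{lem:wealth} applies, and let $t\to t_\infty$ be late. By Proposition~\ref{prop:filter}, $d\to0$, $\Xi/P_t\to0$ and $\Pi_t/P_t\to1$ in probability. With Proposition~\ref{prop:loss}(b), we deduce
\begin{equation}\label{eq:law}
\frac{\hat\cW^\pm\big((\varsigma^\pm)^2\Pi_t+O(\Xi)\big)}{2P_t}\ \longrightarrow\ \half\lambda^2(Y_\infty,Z_0)\,(\cW_0r_z^2)(t_\infty,\bar X_{t_\infty},Z_0)\quad\text{in law}.
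\end{equation}
The limit has expectation $\Gamma_{p_\infty}(t_\infty)=\lim\Gamma_p(t)$. Set
\[
l^\pm(t)=\frac{\EE[\cW^\pm(\ph_t-\ph^\pm)^2]}{2P_t},\qquad\text{so that}\qquad \cE^\pm(\ph)=\int_0^Tl^\pm(t)P_t\ud t .
\]

\emph{Upper bound.} Use the feedback $\ph_t=\hat\ph^-$. It is bounded and Lipschitz in $\log x$, so it defines an $\FF$-strategy, and all moments of $X_t$ and $1/X_t$ are uniformly bounded. By Proposition~\ref{prop:filter}, the left side of \eqref{eq:law} is bounded in $L^2$, uniformly over all $t\in[0,T]$. By \eqref{eq:plug}, $l^-\le C$. Thus $\cE^-(\ph)\to0$, and \eqref{eq:law} holds. Uniform integrability gives $l^-(t)-\Gamma_p(t)\to0$ along every late sequence. By Lemma~\ref{lem:q}(c) and \eqref{eq:upper},
\[
\Delta\le\int_0^T\Gamma_pP\ud t+o\Big(\int_0^TP\ud t\Big)+C\eta^{2N}.
\]

\emph{Lower bound.} Choose a floored $\FF$-strategy with $J(\ph)\ge V^\FF-\eta^{2N}$. By \eqref{eq:lower} and the upper bound, $\cE^+(\ph)\le\Delta+C\eta^{2N}\to0$. So \eqref{eq:law} holds for this strategy too. Fatou's lemma and \eqref{eq:any} show that the bounded function $(\Gamma_p-l^+)^+$ tends to zero along every late sequence. By Lemma~\ref{lem:q}(c),
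\[
\Delta\ge\cE^+(\ph)-C\eta^{2N}\ge\int_0^T\Gamma_pP\ud t-o\Big(\int_0^TP\ud t\Big)-C\eta^{2N}.
\]
Since $\eta^2\le2(\eps+\delta)$, the expansion follows.

\emph{Constant relative risk aversion.} Here $r$ is constant, so $\Gamma_p\equiv0$. By Proposition~\ref{prop:loss}(b) and the mean value theorem,
\[
|\ph^--\hat\ph^-|\le C\eta\,(1+|\Theta_t|+|Z_t|+|m_t|)\,|d| .
\]
For the feedback $\hat\ph^-$, H\"older's inequality gives $l^-\le C\eta^2$. We conclude by \eqref{eq:upper}.
\end{proof}

\subsection{Explicit rates and the running average}

\begin{proof}[Proof of Corollary~\ref{cor}]
In (a) and (b), the remainder $(\eps+\delta)^N$ is negligible for large $N$. In (b), $P\equiv k_+\nu$ and $\Gamma_p\to\Gamma_0$ uniformly, which proves the claim.

In (a), $P-k_+\nu$ is positive for small $\nu$. For fixed $s>0$, Lemma~\ref{lem:q} gives $P_s+k_-\nu\asymp\eps+\nu$, with constants depending on $s$ and $p$. By the factorization of \eqref{eq:ric},
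\[
\int_0^s(P_t-k_+\nu)\ud t=\frac\eps j\log\frac{p+k_-\nu}{P_s+k_-\nu}=\frac\eps j\log\frac1{\eps+\nu}+O(\eps).
\]
The leading term does not depend on $s$, and $\Gamma_p$ is continuous at zero. Hence
\[
\int_0^T\Gamma_pP\ud t=\big(K_0(p)+o(1)\big)\,\eps\log\frac1{\eps+\nu}+K_1(p)\,\nu,
\]
and $\int_0^TP\ud t=O(\eps\log(1/\eps)+\nu)$. Finally, $\eps\log(1+\nu/\eps)\le\sqrt{\eps\nu}=o(\eps\log(1/\eps)+\nu)$. So we may replace $\eps+\nu$ by $\eps$ in the logarithm.

For (c), let $\tau>0$. The Gaussian convolution $H(\cdot,\tau)$ is real analytic with a positive derivative, so $R(\cdot,\tau)$ is real analytic. Suppose that $R_{xx}(\cdot,\tau)\equiv0$. Since $R\asymp x$, we get $R=kx$ for a constant $k$, that is, $H_\xi=kH$ at this $\tau$. Gaussian convolution is injective on functions of exponential growth, so $H_0'=kH_0$. This means that the relative risk aversion is constant, which is excluded. Hence $R_{xx}(\cdot,\tau)$ has a discrete zero set.

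Choose $z$ with $\ell'(z)\ne0$. As $\ell\ge0$, we have $\ell(z)>0$. Given $Z_0=z$, the variable $\bar X_t$ has a density for $0<t<T$, by \eqref{eq:Xbar}. So the conditional expectation in \eqref{eq:Gamma} is positive for these $t$. Such points $z$ form a nonempty open set, and the claims about $K_1$ follow. For $K_0$, fix one such $z$, and let $x_0$ avoid the zeros of $R_{xx}(\cdot,T\ell(z))$. The integrand in \eqref{eq:Gamma} at $t=0$ is then positive for $Z_0$ near $z$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
Both strategies are bounded, so \eqref{eq:upper} applies. The Cauchy--Schwarz inequality gives $\cE^-(\ph)\le C\int_0^T\|\ph_t-\ph^-\|_4^2\ud t$. For $\ph=\lambda r$, the integrand is $O(\eta^2)$ by Proposition~\ref{prop:loss}(b). Since $R/x$ is Lipschitz in $\tau$, the running average adds at most
\[
C\|\hat\ell_t-\ell(Z_t)\|_4^2\le C\big(\min(1,\eps/t)+\delta\big),
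\]
by Lemma~\ref{lem:avg}(a) and (c) and the boundedness of $\lambda$. Integration in $t$ gives the stated bound. Under Assumption~\ref{as:add}, $\lambda_t$ and $W$ are $\FF$-adapted, and hence so is the strategy.
\end{proof}

\section{Conclusion}\label{sec:concl}

In the additive two-factor model studied here, the value of observing the factors separately is, to leading order, the time integral of a filtering variance against an explicit Merton weight. The weight is governed by the curvature of the risk tolerance, so the effect cannot be seen with power utility. When $K_0>0$ and $\delta=O(\eps)$, an investor with a fixed Gaussian prior loses an amount of exact order $\eps\log(1/\eps)$. This exceeds the loss that an informed investor incurs by using $\pi^{(0)}$. Our remainder $O((\eps+\delta)^N)$ does not identify the leading term in regimes where $\int_0^TP_t\ud t$ is smaller than every power of $\eps+\delta$. Unbounded Sharpe ratios and discretely sampled prices are also outside the scope of the proof.

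\end{document}
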